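\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\hat}{\widehat}

\title{Prediction Rates for Gaussian Distribution-on-Distribution Regression: The Cost of Unknown Fr\'echet Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regression between multivariate Gaussian distributions can be carried out by a linear model between Wasserstein tangent spaces at the Fr\'echet means. For $n$ pairs of dimensions $d_1$ and $d_2$, Okano and Imaizumi bounded the in-sample prediction error by $O_P(d_1d_2/\sqrt n)$, assuming that the Fr\'echet means are known and the distributions are observed exactly. They left the removal of these assumptions open. For covariances with eigenvalues bounded above and below, we obtain the smaller rate $(d_1+\sqrt{d_2})/\sqrt n$ without knowing either mean, and we prove that neither exponent can be lowered. The term $\sqrt{d_2}$ is caused by the unknown means: when they are known, the minimax rate is $d_1/\sqrt n$. We also treat distributions observed through samples, with the minimax rate when $d_1$ and $d_2$ are comparable, and we remove $d_2$ from the rate of the low-rank model.
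\end{abstract}

\maketitle

\section{Introduction}

In many statistical problems one unit of observation is a whole probability distribution, such as the joint law of temperature and humidity over a season. Such data do not lie in a vector space, and the Wasserstein metric is widely used to give them a geometry \cite{PZ}.

This paper concerns the regression of a $d_2$-dimensional Gaussian distribution on a $d_1$-dimensional one. Okano and Imaizumi \cite{OI} send predictors and responses to the tangent spaces at their Fr\'echet means and fit a linear model there. Their Theorem 1 bounds the in-sample prediction error by $O_P(d_1d_2/\sqrt n)$. Their Theorem 2 gives $O_P(\sqrt{K(d_1+d_2)/n})$ for a model of rank $K$. Both assume Gaussian errors of total variance one, known Fr\'echet means and exactly observed distributions. In practice the means and the distributions are estimated, and \cite[Section 5]{OI} leaves that case open.

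We keep their model, loss and normalization of the noise, and prove the following.
\begin{itemize}
\item[(i)] With known means, the minimax squared error is exactly $\min\{d_1(d_1+3)/(2n),1\}$. This elementary result is our benchmark.
\item[(ii)] With unknown means and covariance eigenvalues in $[1/\kappa,\kappa]$, the error $C_\kappa(d_1+\sqrt{d_2})/\sqrt n$ is attainable. The plug-in estimator of \cite{OI} attains it when the regression operator has bounded norm, and a corrected estimator attains it for norms up to $\sqrt n$. Our bound for the plug-in estimator also covers distributions observed through $N$ samples.
\item[(iii)] The exponents of $d_1$ and $d_2$ in (ii) cannot be lowered by any estimator. If $d_1\asymp d_2\asymp d$ and the operator norm is bounded, the minimax error with samples is of order $d\sqrt{1/n+1/N}$ for large $n$.
\item[(iv)] In the rank-$K$ model the rate is $\sqrt{Kd_1/n}$. Under the eigenvalue and norm bounds, it remains valid with unknown means.
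\end{itemize}

The main point in (iii) is that $d_2$ matters at all, since the noise has total variance one and the Fr\'echet mean is Lipschitz stable in the Frobenius norm. We construct covariances, indexed by a binary tree, for which small sampling fluctuations in $d_2$ coordinates accumulate in a single coordinate of the Fr\'echet mean. Curvature then passes this error on to the prediction.

Section \ref{sec:bg} collects background, and Section \ref{sec:model} states the models. Section \ref{sec:alg} defines the estimators, whose errors are analyzed in Section \ref{sec:err}. Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\subsection{Related Studies}

For univariate distributions, \cite{CLM} analyzes tangent space regression with estimated means and sampled distributions. The Wasserstein space is flat in that case. Models built on a common transport map are studied in \cite{GP,TST}, and \cite{DJPR} proves rates for the optimal value of an adapted Wasserstein regression between Gaussian laws. For Euclidean predictors, \cite{XL} gives non-asymptotic rates for Fr\'echet regression of covariance matrices. These papers treat other models. For the model of \cite{OI}, we know of no earlier improvement of its bounds and no lower bound.

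Rates for Gaussian Fr\'echet means are given in \cite{CMRS,KSS,LPRS}. Our Lemma \ref{lem:stab} adapts the duality argument behind the variance inequality of \cite{CMRS} and the stability estimate of Ambrosio reported in \cite{Gig}. For scalar responses, \cite{LRZZ} obtains nearly optimal in-sample bounds for rank-constrained least squares under any design, by controlling a family of projections. We follow this approach in Lemma \ref{lem:proj}.

Our lower bound uses the difference between the $\ell^2$ and $\ell^\infty$ spectra of a tree, which goes back to Kesten \cite{Kes}. A related phenomenon for maps $X\mapsto\sum_kA_kXA_k$ with positive $A_k$ is due to Magajna \cite{Mag}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $e_k$ for the standard basis vectors. For $\kappa\ge1$, let $\cK$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Unless stated otherwise, $C,c>0$ are absolute constants, and $C_\kappa$ depends only on $\kappa$.

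For an array $Z=(Z_1,\dots,Z_n)$ in a Euclidean space, put $\|Z\|_n^2=n^{-1}\sum_i\|Z_i\|^2$. The \emph{coordinates} of $Z$ are the vectors $(f(Z_i))_{i\le n}\in\R^n$, where $f$ is a linear functional. The orthogonal projection $P_U$ onto a subspace $U\subset\R^n$ acts on arrays by $(P_UZ)_i=\sum_kP_U[i,k]Z_k$. This action is the orthogonal projection onto the arrays with coordinates in $U$. The all-ones vector is $\one$.

\section{Background}\label{sec:bg}

For $R\succ0$ and $\Sigma\succeq0$, the matrix $S(R,\Sigma)=R^{-1/2}(R^{1/2}\Sigma R^{1/2})^{1/2}R^{-1/2}$ is the unique $S\succeq0$ with $SRS=\Sigma$. A square matrix $F$ with $FF^\top=\Sigma$ is a \emph{factor} of $\Sigma$, and $(m,F)$ is then a factor of $\cN(m,\Sigma)$. Let $d_W$ be the 2-Wasserstein distance. We use three facts.
\begin{itemize}
\item[(F1)] If $Z=(m,F)$ is a factor of $\mu=\cN(m,\Sigma)$ and $\mu'=\cN(m',\Sigma')$, then $d_W(\mu,\mu')$ is the minimum of $\|Z-Z'\|$ over factors $Z'$ of $\mu'$. If $\Sigma\succ0$, it is attained at $(m',S(\Sigma,\Sigma')F)$ \cite{BJL}.
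\item[(F2)] Let $\nu=\cN(m,\Sigma)$ be random and square integrable, with $\mathbb P(\Sigma\succ0)>0$. Its Fr\'echet mean, the minimizer of $\mu\mapsto\EE d_W^2(\mu,\nu)$, is unique. It equals $\cN(\EE m,R)$, where $R$ is the unique positive definite solution of $\EE S(R,\Sigma)=I$ \cite{AC,KSS}.
\item[(F3)] If moreover $\Sigma\in\cK$ almost surely, then $R\in\cK$ and $S(R,\Sigma)\in\cK$.
\end{itemize}
To see (F3), note that monotonicity of the square root gives $\kappa^{-1/2}R^{-1/2}\preceq S(R,\Sigma)\preceq\kappa^{1/2}R^{-1/2}$. Taking expectations gives $R\in\cK$, and the second claim follows.

\section{Model}\label{sec:model}

We recall the models of \cite{OI}. Let $\Xi_d=\{(a,V):a\in\R^d,\,V\in\Sym(d)\}\subset\R^{d\times(d+1)}$. For a nonsingular reference $\mu=\cN(m_*,R)$, define
\begin{gather*}
\|(a,V)\|_\mu^2=\|a+Vm_*\|^2+\tr(VRV),\\
\varphi_\mu\cN(m,\Sigma)=\big(m-S(R,\Sigma)m_*,\;S(R,\Sigma)-I\big),\\
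\xi_\mu(a,V)=\cN\big(a+(V+I)m_*,\;(V+I)R(V+I)\big).
\end{gather*}
We use the last formula on all of $\Xi_d$. Unlike \cite{OI}, we therefore need not assume that fitted values lie in the range of $\varphi_\mu$.

Let $\nu_j=\cN(m_j,\Sigma_j)$, $j=1,2$, be square integrable random Gaussian distributions on $\R^{d_j}$, with unique nonsingular Fr\'echet means $\nu_{j\oplus}=\cN(m_{j\oplus},\Sigma_{j\oplus})$. Put $X=\varphi_{\nu_{1\oplus}}\nu_1$ and $Y=\varphi_{\nu_{2\oplus}}\nu_2$. The \emph{basic model} is
\[
Y=\Gamma_0X+E,\qquad\EE[E\mid X]=0,
\]
where $\Gamma_0:\Xi_{d_1}\to\Xi_{d_2}$ is linear. We write $p=\dim\Xi_{d_1}=d_1(d_1+3)/2$. The \emph{rank-$K$ model}, for $K\le\min\{d_1,d_2\}$, requires in addition that
\begin{equation}\label{eq:rank}
\Gamma_0x=\sum_{k=1}^K(u_k^\top xv_k)\,C_k,\qquad u_k\in\R^{d_1},\quad v_k\in\R^{d_1+1},
\end{equation}
where $C_k=(c_k\alpha_k,(\alpha_k\beta_k^\top+\beta_k\alpha_k^\top)/2)$ with $c_k\in\R$ and $\alpha_k,\beta_k\in\R^{d_2}$. This is the symmetrized CP decomposition of \cite{OI}.

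Each result below uses some of the following conditions.
\begin{itemize}
\item[(A1)] $\EE[\|E\|_{\nu_{2\oplus}}^2\mid X]\le1$.
\item[(A1$'$)] $\EE[\exp(\|E\|_{\nu_{2\oplus}}^2/4)\mid X]\le2$.
\item[(A2)] $\Sigma_1,\Sigma_2\in\cK$ almost surely.
\item[(A3)] $\|\Gamma_0x\|_{\nu_{2\oplus}}\le L\|x\|_{\nu_{1\oplus}}$ for all $x\in\Xi_{d_1}$.
\end{itemize}
The Gaussian errors of \cite{OI} satisfy (A1), and they satisfy (A1$'$) by Jensen's inequality. We never assume that the covariance operator of $X$ is invertible.

\section{Empirical Risk Minimization Algorithms}\label{sec:alg}

Let $(\nu_{1i},\nu_{2i})$, $i\le n$, be independent copies of $(\nu_1,\nu_2)$. Some problems below are not convex and may have no minimizer. For those, a solution means any measurable choice whose sum of squares is within $1$ of the infimum.

\subsection{Algorithm with Known Fr\'echet Means}

The \emph{oracle estimator} minimizes $\sum_i\|Y_i-\Gamma X_i\|_{\nu_{2\oplus}}^2$ over the maps $\Gamma$ of the model. It predicts $\hat\theta_i=\xi_{\nu_{2\oplus}}(\hat\Gamma X_i)$. This is the estimator analyzed in \cite{OI}.

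\subsection{Algorithms with Estimated Fr\'echet Means}

Suppose we observe $N>\max\{d_1,d_2\}$ vectors from each $\nu_{ji}$, all independent given the distributions. Let $\hat\nu_{ji}=\cN(\hat m_{ji},\hat\Sigma_{ji})$ have the empirical mean and covariance, with divisor $N$. Direct observation is denoted by $N=\infty$, with $\hat\nu_{ji}=\nu_{ji}$. Let $\hat\nu_{j\oplus}=\cN(\hat m_{j\oplus},\hat\Sigma_{j\oplus})$ be the Fr\'echet mean of $\hat\nu_{j1},\dots,\hat\nu_{jn}$. Put $\hat X_i=\varphi_{\hat\nu_{1\oplus}}\hat\nu_{1i}$ and $\hat Y_i=\varphi_{\hat\nu_{2\oplus}}\hat\nu_{2i}$.

The \emph{plug-in estimator} of \cite[Section 4]{OI} minimizes $\sum_i\|\hat Y_i-\Gamma\hat X_i\|_{\hat\nu_{2\oplus}}^2$ over all linear $\Gamma$. It predicts $\hat\theta_i=\xi_{\hat\nu_{2\oplus}}(\hat\Gamma\hat X_i)$. Our \emph{rank-$K$ plug-in estimator} restricts $\Gamma$ to the form \eqref{eq:rank}, but allows arbitrary $C_k\in\Xi_{d_2}$.

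A large $\Gamma_0$ can magnify the error in $\hat\Sigma_{1\oplus}$. For $N=\infty$ we therefore also let the regression adjust this reference. Let $\dot S_i$ be the derivative of $R\mapsto S(R,\Sigma_{1i})$ at $\hat\Sigma_{1\oplus}$, and put
\[
S_i(D)=S(\hat\Sigma_{1\oplus},\Sigma_{1i})+\dot S_i[D],\qquad D\in\Sym(d_1).
\]
The \emph{corrected estimator} minimizes $\sum_i\|\hat Y_i-G(m_{1i},S_i(D))\|_{\hat\nu_{2\oplus}}^2$ over $D$ and over affine maps $G:\Xi_{d_1}\to\Xi_{d_2}$. It predicts $\hat\theta_i=\xi_{\hat\nu_{2\oplus}}\hat G(m_{1i},S_i(\hat D))$. None of these estimators uses $\kappa$ or $L$.

\section{Analysis of In-Sample Prediction Error}\label{sec:err}

As in \cite{OI}, the targets are $\theta_i=\xi_{\nu_{2\oplus}}(\Gamma_0X_i)$ and the error is
\[
\cR_n=\Big(\frac1n\sum_{i=1}^nd_W^2(\hat\theta_i,\theta_i)\Big)^{1/2}.
\]
We begin with the setting of \cite[Theorem 1]{OI}.

\begin{thm}[Basic Model, Known Means]\label{thm:known}
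Under (A1), the oracle estimator satisfies
\[
\EE[\cR_n^2\mid X_1,\dots,X_n]\le\min\{p,n\}/n.
\]
No estimator has a smaller worst-case value of $\EE\cR_n^2$, even if it knows the Fr\'echet means and the errors are Gaussian.
\end{thm}

The upper bound holds for every fixed design with independent errors, and it replaces $d_1d_2$ by $d_1$. Our main upper bound removes the knowledge of the means.

\begin{thm}[Basic Model, Unknown Means]\label{thm:upper}
Assume (A2) and (A3).
\begin{itemize}
\item[(a)] Under (A1), the plug-in estimator satisfies
\[
\EE\cR_n^2\le\frac{2(p+1)}n+C_\kappa\Big(\frac{d_2+L^2d_1}n+\frac{d_2^2+L^2d_1^2}N\Big).
\]
\item[(b)] Under (A1$'$) and for $N=\infty$, the corrected estimator satisfies
\[
\EE\cR_n^2\le C_\kappa\Big(\frac{d_1^2+d_2}n+\frac{L^2d_1^2}{n^2}\Big).
\]
\end{itemize}
\end{thm}

For every fixed $\Gamma_0$, part (b) gives $\EE\cR_n\le C_\kappa(d_1+\sqrt{d_2})/\sqrt n$ as soon as $n\ge L^2$. For $N=\infty$, the plug-in estimator has this rate for all $n$ if $L^2\le d_1+d_2/d_1$.

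Next we give lower bounds. Let $\mathfrak M=\inf\sup\EE\cR_n^2$. The infimum is over all predictions $(\hat\theta_i)$ computed from the observations. The supremum is over all laws in the basic model that satisfy (A1), (A1$'$), (A2) and (A3).

\begin{thm}[Lower Bounds, Unknown Means]\label{thm:lower}
Let $L\ge1$, $\kappa\ge2$ and $\max\{d_1,d_2\}<N\le\infty$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1)$ there are $\kappa_\epsilon,c_\epsilon>0$ such that
\[
\mathfrak M\ge c_\epsilon\,d_2^{1-\epsilon}/n
\]
whenever $\kappa\ge\kappa_\epsilon$, $d_1\ge9$ and $n\ge d_2\ge4$.
\item[(b)] If $n\ge\max\{d_1^2,d_1^4/L^2\}$, then $\mathfrak M\ge c\,d_1^2/n$.
\item[(c)] $\mathfrak M\ge c\min\{d_1,d_2\}^2/N$.
\end{itemize}
\end{thm}

Thus no bound $C_\kappa(d_1^a+d_2^b)/\sqrt n$ with $a<1$ or $b<1/2$ can hold for the root mean squared error for all $\kappa$. In particular, the rate of Theorem \ref{thm:known} is out of reach without the means.

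For $L=1$, fixed $\kappa\ge2$ and $n\ge d_1^4$, the bounds match up to constants in two regimes:
\[
\mathfrak M\asymp\frac{d_1^2}n\quad(N=\infty,\ d_2\le d_1^2),\qquad
\mathfrak M\asymp d_1^2\Big(\frac1n+\frac1N\Big)\quad(d_1\asymp d_2).
\]

\begin{rmk}
Condition (A2) cannot simply be dropped. Take a constant predictor, $d_2=2$, $m_2=0$ and $R_\pm=\frac18\left(\begin{smallmatrix}2&\pm1\\\pm1&2\end{smallmatrix}\right)$. Let $\Sigma_2=R_\pm$ with probability $\eta>0$, and otherwise let $\Sigma_2$ be $e_1e_1^\top$ or $e_2e_2^\top$ with equal probability. Since $S(R_\pm,e_ke_k^\top)=2e_ke_k^\top$, the target is $\cN(0,R_\pm)$ by (F2), and $\|E\|_{\nu_{2\oplus}}^2\le1/2$. The two laws become indistinguishable as $\eta\to0$, so the minimax error does not tend to zero.
\end{rmk}

In the rank-$K$ model the response dimension disappears from the rate.

\begin{thm}[Rank-$K$ Model]\label{thm:low}
Assume the rank-$K$ model and (A1$'$).
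\begin{itemize}
\item[(a)] The oracle estimator satisfies $\EE[\cR_n^2\mid X_1,\dots,X_n]\le CKd_1/n$. Every estimator, even with known means, has worst-case $\EE\cR_n^2\ge\min\{Kd_1/2,n\}/n$.
\item[(b)] Under (A2) and (A3), and for $N=\infty$, the rank-$K$ plug-in estimator satisfies $\EE\cR_n^2\le C_\kappa(K+L^2)d_1/n$.
\end{itemize}
\end{thm}

\section{Conclusion}\label{sec:conc}

The rate $d_1d_2/\sqrt n$ of \cite{OI} improves to $d_1/\sqrt n$ with known Fr\'echet means. Under bounded eigenvalues it improves to $(d_1+\sqrt{d_2})/\sqrt n$ with unknown means. The exponent $1/2$ is the best one valid for all $\kappa$. We have not determined the best exponent for a fixed $\kappa$, or the sharp dependence on $N$ when $d_1$ and $d_2$ are very different. The corrected and low-rank estimators solve nonconvex problems, and we make no claim about their computational cost.

\appendix
\section{Proofs}

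\subsection{Two lemmas}

The first lemma controls an estimated Fr\'echet mean together with all transport maps from it. The proxies $\hat\Sigma_i$ need not lie in $\cK$.

\begin{lem}\label{lem:stab}
Let $R,\Sigma_1,\dots,\Sigma_n\in\cK$ and $\hat\Sigma_1,\dots,\hat\Sigma_n\succ0$. Let $\cN(0,\hat R)$ be the Fr\'echet mean of the $\cN(0,\hat\Sigma_i)$. Put
\begin{gather*}
T_i=S(R,\Sigma_i),\quad A=R^{1/2},\quad F_i=T_iA,\quad\hat A=S(R,\hat R)A,\quad\hat F_i=S(\hat R,\hat\Sigma_i)\hat A,\\
\gamma=\Big\|\frac1n\sum_iT_i-I\Big\|,\qquad\eta_i=d_W(\cN(0,\hat\Sigma_i),\cN(0,\Sigma_i)),\qquad\eta^2=\frac1n\sum_i\eta_i^2.
\end{gather*}
Then $\|\hat A-A\|+\|\hat F-F\|_n\le C_\kappa(\gamma+\eta)$.
\end{lem}

\begin{proof}
As in (F3), $T_i\in\cK$. Put $W=n^{-1}\sum_iT_i-I$, $\delta=\|\hat A-A\|$ and $b^2=n^{-1}\sum_i\|\hat F_i-T_i\hat A\|^2$. By (F1), choose factors $G_i$ of $\hat\Sigma_i$ and $G_i'$ of $\Sigma_i$ with $\|G_i-F_i\|=\|G_i'-\hat F_i\|=\eta_i$.

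For $T\succ0$ and square matrices $G,B$, expanding the squares gives
\[
\|G-B\|^2=\|T^{-1/2}(G-TB)\|^2+\tr((I-T^{-1})GG^\top)+\tr((I-T)BB^\top).
\]
The optimality of $\hat R$ and (F1) give $\sum_i\|\hat F_i-\hat A\|^2\le\sum_i\|G_i-A\|^2$. Apply the identity with $T=T_i$ on both sides. The terms in $\hat\Sigma_i$ cancel, which leaves
\begin{equation}\label{eq:b}
b^2/\kappa\le\kappa\eta^2+\tr(W(\hat R-R))=\kappa\eta^2+\langle\hat A-A,W(\hat A+A)\rangle.
\end{equation}
By (F2), $\hat A=n^{-1}\sum_i\hat F_i$. So $\hat A$ is within Frobenius distance $\eta$ of $n^{-1}\sum_iG_i'$, whose operator norm is at most $\sqrt\kappa$. Since $\|W\|_{\rm op}\le\kappa$, we get $\|W(\hat A+A)\|\le2\sqrt\kappa\,\gamma+\kappa\eta$.

Next, $T_i^{-1}G_i'$ is a factor of $R$, and $\delta$ is the distance between $\cN(0,\hat R)$ and $\cN(0,R)$. By (F1),
\[
\delta\le\|\hat A-T_i^{-1}G_i'\|\le\kappa(\|T_i\hat A-\hat F_i\|+\eta_i).
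\]
Averaging over $i$ gives $\delta\le\kappa(b+\eta)$. Now \eqref{eq:b} yields
\[
b^2\le\kappa^2\eta^2+\kappa^2(b+\eta)(2\sqrt\kappa\,\gamma+\kappa\eta).
\]
Hence $b+\delta\le C_\kappa(\gamma+\eta)$. Finally, $\|\hat F-F\|_n\le b+\kappa\delta$.
\end{proof}

The second lemma combines Dudley's random separation argument \cite{Dud} with the Gaussian proof of the little Grothendieck inequality \cite{Pis}. It uses two published results.
\begin{itemize}
\item Warren's theorem \cite[Theorem 3]{War}: $m\ge q$ real polynomials of degree at most $2$ in $q$ variables take at most $(8em/q)^q$ sign patterns in $\{\pm1\}^m$.
\item The chaining bound (integrate the tail in \cite[Theorem 8.1.6]{Ver}): let $\zeta\in\R^n$ have independent centered entries with $\EE\exp(\zeta_i^2/8)\le4$, and let $\mathcal S$ be a set of unit vectors with covering numbers $M(t)$. Then $(\EE\sup_{u\in\mathcal S}\langle u,\zeta\rangle^2)^{1/2}\le C(1+\int_0^2\sqrt{\log M(t)}\,dt)$.
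\end{itemize}

\begin{lem}\label{lem:proj}
Let $\mathcal U$ be a family of subspaces of $\R^n$, all contained in the image of one polynomial map $f:\R^q\to\R^n$ of degree at most $2$. Let $\cE_1,\dots,\cE_n$ be independent centered vectors in a Euclidean space, with $\EE\exp(\|\cE_i\|^2/4)\le2$. Then $\EE\sup_{U\in\mathcal U}\|P_U\cE\|_n^2\le Cq/n$.
\end{lem}

\begin{proof}
Let $\mathcal S$ be the set of unit vectors in the image of $f$. Take $M$ points of $\mathcal S$ at pairwise distances at least $t\in(0,2]$, and suppose $x=q^{-1}\log M\ge1$. A uniformly random hyperplane through the origin separates a given pair with probability at least $t/\pi$. By a union bound, there are $m=\lceil2\pi t^{-1}\log M\rceil\ge q$ hyperplanes that contain none of the points and separate all pairs.

Apply Warren's theorem to their linear forms composed with $f$. It gives $e^x\le8em/q\le200x/t$. Since $x\le e^{x/2}$, we obtain $M\le(200/t)^{2q}$. This also holds when $x<1$, so it bounds the covering numbers of $\mathcal S$.

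Let $\cE'$ be an independent copy of $\cE$, and put $\Delta=\cE-\cE'$. By Jensen's inequality it suffices to prove the bound for $\Delta$. Let $g$ be an independent standard Gaussian vector, and put $\zeta_i=\|\Delta_i\|\operatorname{sign}\langle\Delta_i,g\rangle$. Then $\EE_g[\zeta_ig]=\sqrt{2/\pi}\,\Delta_i$. For $u\in\R^n$, Bessel's inequality gives
\[
\Big\|\sum_iu_i\Delta_i\Big\|^2\le\frac\pi2\,\EE_g\langle u,\zeta\rangle^2.
\]
Summing over an orthonormal basis of $U\in\mathcal U$, we get
\[
n\|P_U\Delta\|_n^2\le\frac\pi2\,\EE_g\|P_U\zeta\|^2\le\frac\pi2\,\EE_g\sup_{u\in\mathcal S}\langle u,\zeta\rangle^2.
\]
Given $g$, the $\zeta_i$ are independent and symmetric, with $\EE\exp(\zeta_i^2/8)\le4$. The chaining bound finishes the proof.
\end{proof}

\subsection{Reduction to factors}

Put $A_j=\Sigma_{j\oplus}^{1/2}$, $T_{ji}=S(\Sigma_{j\oplus},\Sigma_{ji})$ and $Z_{ji}=(m_{ji},T_{ji}A_j)$. The map
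\[
\iota_j(a,V)=\big(a+(V+I)m_{j\oplus},\;(V+I)A_j\big)
\]
is an affine isometry from $(\Xi_{d_j},\|\cdot\|_{\nu_{j\oplus}})$ into $\R^{d_j\times(d_j+1)}$. Moreover, $\iota_j(x)$ is a factor of $\xi_{\nu_{j\oplus}}x$. We have $Z_{1i}=\iota_1(X_i)$ and
\[
Z_{2i}=\iota_2(Y_i)=\Theta_i+\cE_i,\qquad\Theta_i=\iota_2(\Gamma_0X_i),\qquad\|\cE_i\|=\|E_i\|_{\nu_{2\oplus}}.
\]
Let $\Phi$ be the orthogonal projection onto the range of $\iota_1$, followed by $\iota_2\circ\Gamma_0\circ\iota_1^{-1}$. Then $\Phi$ is affine and $\Theta_i=\Phi(Z_{1i})$. Under (A3), $\Phi$ is $L$-Lipschitz.

Let $\mathcal X$ be the $\sigma$-field generated by the predictors and their samples. Given $\mathcal X$, the $\cE_i$ are independent and centered. So under (A1), every $\mathcal X$-measurable subspace $U$ satisfies
\begin{equation}\label{eq:trace}
\EE[\|P_U\cE\|_n^2\mid\mathcal X]=\frac1n\sum_iP_U[i,i]\,\EE[\|\cE_i\|^2\mid\mathcal X]\le\frac{\dim U}n.
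\end{equation}

Define $\hat\iota_j$ like $\iota_j$, using $\hat m_{j\oplus}$ and $\hat A_j=S(\Sigma_{j\oplus},\hat\Sigma_{j\oplus})A_j$. It has the same properties with respect to $\hat\nu_{j\oplus}$. Put $\hat Z_{1i}=\hat\iota_1(\hat X_i)$ and $\hat Z_{2i}=\hat\iota_2(\hat Y_i)$. In the notation of Lemma \ref{lem:stab}, $\hat Z_{ji}=(\hat m_{ji},\hat F_{ji})$.

For each estimator, let $\hat\Theta_i$ be the image of its fitted value under $\hat\iota_2$, or under $\iota_2$ for the oracle estimator. By (F1),
\begin{equation}\label{eq:loss}
\cR_n\le\|\hat\Theta-\Theta\|_n.
\end{equation}

Assume (A2) for the rest of this subsection. Put $\gamma_j=\|n^{-1}\sum_iT_{ji}-I\|$ and $\sigma_j^2=\EE\|T_{j1}-I\|^2$. By (F2) and (F3), the matrices $T_{ji}-I$, $i\le n$, are independent and centered, with squared norm at most $\kappa^2d_j$. Therefore
\begin{equation}\label{eq:gamma}
\sigma_j^2\le\kappa^2d_j,\qquad\EE\gamma_j^2=\sigma_j^2/n,\qquad\EE\gamma_j^4\le3\kappa^4d_j^2/n^2.
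\end{equation}

An empirical covariance from $\cN(m,\Sigma)$ on $\R^d$ has the form $\Sigma^{1/2}W\Sigma^{1/2}$, where $NW$ is standard Wishart with $N-1$ degrees of freedom. From $\EE W^2=N^{-2}(N-1)(N+d)I$ we get
\[
\EE(W^{1/2}-I)^2\preceq\EE(W-I)^2\preceq\frac{d+1}NI.
\]
Using the factor $\Sigma^{1/2}W^{1/2}$ and adding the error of the mean gives $\EE d_W^2(\hat\nu_{ji},\nu_{ji})\le\kappa d_j(d_j+2)/N$. Lemma \ref{lem:stab} now yields
\begin{equation}\label{eq:Z}
\EE\|\hat Z_j-Z_j\|_n^2\le C_\kappa\big(\sigma_j^2/n+d_j^2/N\big).
\end{equation}
If $N=\infty$, then $\hat\Sigma_{1\oplus}\in\cK$ by (F3), and the lemma also gives
\begin{equation}\label{eq:ref}
\|\hat\Sigma_{1\oplus}-\Sigma_{1\oplus}\|\le2\sqrt\kappa\,\|\hat A_1-A_1\|\le C_\kappa\gamma_1.
\end{equation}

Finally, for $R,R',\Sigma\in\cK$,
\begin{equation}\label{eq:smooth}
\begin{split}
\|S(R',\Sigma)-S(R,\Sigma)\|&\le C_\kappa\|R'-R\|,\\
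\|S(R',\Sigma)-S(R,\Sigma)-\partial_RS(R,\Sigma)[R'-R]\|&\le C_\kappa\|R'-R\|^2.
\end{split}
\end{equation}
Indeed, $S(R,\Sigma)=\Sigma^{1/2}G^{-1/2}\Sigma^{1/2}$ with $G=\Sigma^{1/2}R\Sigma^{1/2}\succeq\kappa^{-2}I$, and
\[
G^{-1/2}=\frac1\pi\int_0^\infty(G+tI)^{-1}t^{-1/2}\,dt.
\]
The $k$th derivative of $(G+tI)^{-1}$ in a direction $D$ has norm at most $k!(\kappa^{-2}+t)^{-k-1}\|D\|^k$. Taylor's formula on the convex set $\cK$ gives \eqref{eq:smooth}.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Let $U$ be the space of coordinates of $(X_i)$. Then $\dim U\le\min\{p,n\}$ and $\hat\Theta-\Theta=P_U\cE$. The upper bound follows from \eqref{eq:trace} and \eqref{eq:loss}.

For the lower bound, let $X$ be uniform on the ball of radius $1/4$ in $\Xi_{d_1}$. Put $\nu_1=\xi_{\cN(0,I)}X$ and $\nu_2=\cN((\langle B,X\rangle+\zeta)e_1,I)$, where $\zeta\sim\cN(0,1)$ is independent of $X$. Both Fr\'echet means are standard Gaussian for every $B$, and $d_W$ dominates the distance between mean vectors.

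The design matrix has rank $\min\{p,n\}$ almost surely. Let $s_k$ be its nonzero singular values. Under the prior $B\sim\cN(0,\lambda I)$ on $\Xi_{d_1}$, the conditional Bayes risk for estimating $(\langle B,X_i\rangle)_i$ in $\|\cdot\|_n^2$ is $n^{-1}\sum_k\lambda s_k^2/(1+\lambda s_k^2)$. Let $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $U$ be spanned by $\one$ and the coordinates of $\hat X$. By (F2), $\sum_i\hat X_i=0$ and $\sum_i\hat Y_i=0$. Adding an intercept therefore does not change the fit, and $\hat\Theta=P_U\hat Z_2$. The array $(\Phi(\hat Z_{1i}))_i$ has coordinates in $U$, so $\|\Theta-P_U\Theta\|_n\le L\|\hat Z_1-Z_1\|_n$. Thus
\[
\|\hat\Theta-\Theta\|_n\le\|P_U\cE\|_n+\|\hat Z_2-Z_2\|_n+L\|\hat Z_1-Z_1\|_n.
\]
The claim follows from \eqref{eq:trace}--\eqref{eq:Z} and $\dim U\le p+1$.

(b) We first record a deterministic inequality. Suppose $\hat\Theta$ and $\Theta'$ have coordinates in $U$ and $U'$, and
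\begin{equation}\label{eq:erm}
\|\hat Z_2-\hat\Theta\|_n^2\le\|\hat Z_2-\Theta'\|_n^2+1/n.
\end{equation}
Expanding the square gives $\|\hat\Theta-\Theta'\|_n\le2\|P_{U+U'}(\hat Z_2-\Theta')\|_n+n^{-1/2}$. Hence
\begin{equation}\label{eq:basic}
\|\hat\Theta-\Theta\|_n\le2\|P_{U+U'}\cE\|_n+2\|\hat Z_2-Z_2\|_n+3\|\Theta'-\Theta\|_n+n^{-1/2}.
\end{equation}

Let $U_D$ be spanned by $\one$ and the coordinates of $(m_{1i},S_i(D))_i$. Put $D_0=\Sigma_{1\oplus}-\hat\Sigma_{1\oplus}$ and $\Theta_i'=\Phi(m_{1i},S_i(D_0)A_1)$. Then $\Theta'$ has coordinates in $U_{D_0}$. The best fit with $D=D_0$ is $P_{U_{D_0}}\hat Z_2$, which is at least as close to $\hat Z_2$ as $\Theta'$ is. So \eqref{eq:erm} holds with $U=U_{\hat D}$ and $U'=U_{D_0}$. By \eqref{eq:ref} and \eqref{eq:smooth}, $\|\Theta'-\Theta\|_n\le C_\kappa L\gamma_1^2$.

The elements of $U_D$ are the vectors $(c_0+u^\top m_{1i}+\langle B,S_i(D)\rangle)_i$. They are polynomials of degree at most $2$ in $(c_0,u,B,D)$. All sums $U_D+U_{D'}$ therefore lie in the image of one $\mathcal X$-measurable quadratic map of at most $4p+2$ variables. Conditionally on $\mathcal X$, Lemma \ref{lem:proj} bounds the mean square of the first term in \eqref{eq:basic} by $Cp/n$. The other terms are bounded by \eqref{eq:gamma} and \eqref{eq:Z}.
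\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Samples can be simulated from the distributions, so it suffices to take $N=\infty$. In this proof constants may depend on $\epsilon$. Put $\ell=\lfloor\log_2d_2\rfloor\ge2$ and $d=2^\ell$. We construct responses on $\R^d$ and let the remaining coordinates be independent standard Gaussians. Set
\begin{gather*}
\rho=2^{1/2-\epsilon/6},\qquad\omega=\frac1{3+\rho+2/\rho},\qquad t=(1+\sqrt2)\sqrt\omega\in(0,1),\\
\pi_0=\frac{1-t}2,\qquad\omega_0=\frac{\pi_0}8,\qquad\beta=(2/\rho^2)^\ell=d^{\epsilon/3}.
\end{gather*}

\emph{Step 1: a matrix on a tree.} Take a tree whose root $o$ has one child $o'$, and in which every vertex of depth $1,\dots,\ell-1$ has two children. It has $d$ vertices, which index the coordinates. Give the edge $oo'$ weight $\omega_0$ and all other edges weight $\omega$. Let $\Lambda$ be the weighted Laplacian, $(\Lambda w)_v=\sum_{v'\sim v}\omega_{vv'}(w_v-w_{v'})$, and put $H=I-\Lambda$.

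On each edge other than $oo'$, with value $x$ at the parent and $y$ at the child, use
\[
(x-y)^2\le(1+1/\sqrt2)x^2+(1+\sqrt2)y^2.
\]
Each vertex collects a coefficient of at most $3+2\sqrt2=t^2/\omega$. Hence $\Lambda\preceq(t^2+2\omega_0)I$. Since $t^2+2\omega_0<1$, we have $\|H^{-1}\|_{\rm op}\le C$.

Define a sequence, independent of $\ell$, by $u_0=-\omega_0/(1-\omega_0)$, $u_1=1$ and
\begin{gather*}
u_1-\omega_0(u_1-u_0)-2\omega(u_1-u_2)=0,\\
2u_{j+1}+(\rho+2/\rho)u_j+u_{j-1}=0\qquad(j\ge2).
\end{gather*}
The characteristic roots are $-1/\rho$ and $-\rho/2$, and $\rho/2<1/\rho$. So $|u_j|\le C\rho^{-j}$. Let $u\in\R^d$ equal $u_j$ at depth $j$. The defining equations say that $Hu$ vanishes except at the leaves. Therefore, for a constant $C_1$,
\begin{equation}\label{eq:u}
\|Hu\|_\infty\le C_1\rho^{-\ell},\qquad1\le\|u\|^2\le C\beta.
\end{equation}
For a small constant $c_1$, put
\[
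z=\frac{\rho^\ell Hu}{2C_1},\qquad s=\frac{c_1\rho^\ell}{\beta\sqrt n}=c_1\sqrt{\frac{d^{1-\epsilon}}n},\qquad\tau_1=2C_1s\rho^{-\ell}.
\]
Then $\|z\|_\infty\le1/2$, $\tau_1z=sHu$ and $\tau_1\le2C_1c_1/\sqrt n$. Since $n\ge d$, we also have $s\beta\le c_1$. We take $c_1$ small enough that $\tau_1<\pi_0$.

\emph{Step 2: two laws for the response.} Put $a=3/(2+\sqrt2)$, $b=\sqrt2a$ and $h=\sqrt{tab}$. Then
\begin{equation}\label{eq:ab}
2a+b=3,\qquad\frac t3\cdot\frac{h^2}{a+b}=\omega.
\end{equation}
Color the edges other than $oo'$ with colors $1,2,3$ so that adjacent edges differ. Let $J_k$ be the adjacency matrix of color $k$, and let $J_0$ be that of $oo'$.

Let $D_k$ be diagonal, with entry $a$ at the parent and $b$ at the child of each edge of color $k$. Fill the remaining diagonal entries so that, at every vertex, the entries of $D_1,D_2,D_3$ are $a,a,b$ in some order. For $\tau\in\{0,\tau_1\}$, let $\nu_2=\cN(0,M^2)$, where under the law $\mathbb P_\tau$
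\[
M=\begin{cases}
D_k\pm hJ_k&\text{with probability $t/6$ each}\quad(k=1,2,3),\\
I\pm\diag(z)&\text{with probability }(\pi_0\pm\tau)/2,\\
I\pm J_0/2&\text{with probability $\pi_0/2$ each}.
\end{cases}
\]
Then $\EE_\tau M=I+\tau\diag(z)$. Each $M$ is block diagonal with blocks of size at most two, and $h^2<ab$. So $M\succ0$, and the eigenvalues of $M^2$ lie in an interval $[1/\kappa_\epsilon,\kappa_\epsilon]$ that depends only on $\epsilon$.

\emph{Step 3: the Fr\'echet means.} By (F2), the mean under $\mathbb P_0$ is $\cN(0,I)$. Under $\mathbb P_{\tau_1}$ we look for a covariance $R=\diag(r)^2$ with $r=\one+w$.

Consider a block $B=\left(\begin{smallmatrix}a'&\pm h'\\\pm h'&b'\end{smallmatrix}\right)\succ0$ and $R_0=\diag(x^2,y^2)$ with $x,y>0$. A positive definite $2\times2$ matrix $G$ has square root $(G+\sqrt{\det G}\,I)/(\tr G+2\sqrt{\det G})^{1/2}$. This gives
\[
S(R_0,B^2)=\frac{B^2+xy(\det B)R_0^{-1}}{\psi(x,y)},\qquad\psi(x,y)=\sqrt{(a'x+b'y)^2+h'^2(x-y)^2}.
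\]
The diagonal entries are $\partial_x\psi/x$ and $\partial_y\psi/y$, and the off-diagonal entry is $\pm h'(a'+b')/\psi$. For $|w_1|,|w_2|\le1/2$,
\begin{equation}\label{eq:psi}
\nabla\psi(1+w_1,1+w_2)=(a',b')+\frac{h'^2}{a'+b'}(w_1-w_2,\,w_2-w_1)+O(w_1^2+w_2^2).
\end{equation}
For a block $a'$ of size one, $S(x^2,a'^2)=a'/x$.

The off-diagonal entries cancel between the two signs, so $\EE_\tau S(R,M^2)$ is diagonal. By \eqref{eq:ab} and \eqref{eq:psi}, its $v$th entry is
\[
\big(\one+\tau z+\Lambda w+Q(w)\big)_v\big/r_v
\]
for a continuous remainder $Q$. Every vertex has degree at most three, so $\|Q(w)\|\le\|Q(w)\|_1\le C\|w\|^2$ for $\|w\|\le1/2$. The equation $\EE_{\tau_1}S(R,M^2)=I$ thus reads
\[
w=su+H^{-1}Q(w).
\]
On the ball $\|w-su\|\le s/10$, \eqref{eq:u} gives $\|w\|^2\le Cs^2\beta\le Cc_1s$. For small $c_1$, the right side of the equation therefore maps this ball into itself. Brouwer's theorem gives a solution, and $\cN(0,R)$ is the Fr\'echet mean by (F2). Since $-1<u_0<0$,
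\begin{equation}\label{eq:w}
w_{o'}-w_o\ge4s/5,\qquad|w_o|,|w_{o'}|\le2s.
\end{equation}

\emph{Step 4: the regression models.} Give the first eight cases of $M$ the labels $g=1,\dots,8$. Give both matrices $I\pm J_0/2$ the label $g=9$. Let $\nu_1=\cN(\lambda e_g,I)$, with the same large $\lambda$ under both laws.

Under either law, put $y_g=\EE[Y\mid g]$. Then $\EE y_g=0$ by (F2), and $X=(\lambda(e_g-\EE e_g),0)$. The linear map
\[
\Gamma_0(\alpha,V)=\lambda^{-1}\sum_{k=1}^9\langle\alpha+Vm_{1\oplus},e_k\rangle\,y_k
\]
satisfies $\Gamma_0X=y_g$. It has norm at most $1$ once $\lambda$ is large. So the basic model, (A2) and (A3) hold.

The error vanishes unless $g=9$. For that label, Step 3 with $a'=b'=1$ and $h'=1/2$ gives
\[
\|E\|_{\nu_{2\oplus}}^2=\frac{r_o^2+r_{o'}^2}{\psi(r_o,r_{o'})^2}\le1,
\]
where $r=\one$ under $\mathbb P_0$. Thus (A1) and (A1$'$) hold.

\emph{Step 5: testing.} The target for label $9$ is $\cN(0,\bar SR\bar S)$, where $\bar S=\EE[S(R,M^2)\mid g=9]$ is diagonal. Under $\mathbb P_0$, its coordinate $o'$ has standard deviation $1$. Under $\mathbb P_{\tau_1}$, by \eqref{eq:psi} and \eqref{eq:w}, the standard deviation is
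\[
1+(w_{o'}-w_o)/8+O(s^2)\ge1+s/20
\]
for small $c_1$. So the two targets are at distance at least $s/20$.

The two laws of $(\nu_1,\nu_2)$ have the same support, and their $\chi^2$-divergence is $\tau_1^2/\pi_0$. By Pinsker's inequality, their $n$-fold products are within total variation $(n\tau_1^2/(2\pi_0))^{1/2}$, which is at most $\pi_0/2$ for small $c_1$.

Let $f\in[0,1]$ be the fraction of observations with label $9$. On every data set, the values of $\cR_n^2$ for the two models sum to at least $f(s/20)^2/2$. Integrating against the minimum of the two product laws gives
\[
\EE_0\cR_n^2+\EE_{\tau_1}\cR_n^2\ge\frac12\Big(\frac s{20}\Big)^2\Big(\pi_0-\frac{\pi_0}2\Big)\ge c\,\frac{d_2^{1-\epsilon}}n.\qedhere
\]
\end{proof}

\begin{rmk}
In \eqref{eq:u}, $\|u\|_\infty\ge1$ while $\|Hu\|_\infty\to0$ as $\ell\to\infty$. By Step 3, $H$ is the linearization of the Fr\'echet mean equation along diagonal matrices. For the direct sum of these examples, that linearization is therefore not bounded below in the operator norm. This conflicts with the invertibility asserted in the proof of Theorem 3.16 of the preprint \cite{KMP}, which we do not use.
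\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
(b) Again take $N=\infty$. Let $B_1,\dots,B_q$ be an orthonormal basis of $\Sym(d_1)$, so that $d_1^2/2\le q\le d_1^2$. Put $\delta=\frac14\sqrt{q/n}$. Independently draw a uniform index $g$, a uniform sign $s$ and $\zeta\sim\cN(0,1)$. For $\omega\in\{\pm1\}^q$, let
\[
\nu_1=\cN(0,(I+sB_g/4)^2),\qquad\nu_2=\cN((s\delta\omega_g+\zeta)e_1,I).
\]
Both Fr\'echet means are standard Gaussian. The model holds with an operator of norm $4\delta\sqrt q=q/\sqrt n\le L$, so all conditions are met.

Let $\omega$ be uniform and fix $i$. The number of observations with index $g_i$ has mean at most $2n/q$. It is therefore at most $4n/q$ with probability at least $1/2$. On this event, condition on the design and on the other entries of $\omega$. The two laws for $\omega_{g_i}=\pm1$ then have Kullback--Leibler divergence at most $1/2$, and hence total variation at most $1/2$. The conditional Bayes risk for $\theta_i$ is thus at least $\delta^2/2$, which gives $\mathfrak M\ge\delta^2/4$.

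(c) Let $N<\infty$ and $d=\min\{d_1,d_2\}$. There is a set $\mathcal V\subset\Sym(d)$ of at least $\max\{4,e^{cd^2}\}$ matrices, with operator norms at most $1$ and pairwise distances at least $c\sqrt d$. For bounded $d$, take multiples of $I$. For large $d$, at least half of all symmetric sign matrices have operator norm at most $C\sqrt d$ \cite[Corollary 4.4.8]{Ver}. Among these, greedily select matrices that differ in at least a quarter of their upper triangular entries, and rescale them. By Hoeffding's inequality, each selection excludes a fraction at most $e^{-cd^2}$ of all sign matrices.

Put $\delta=c_2\sqrt{d/N}\le1/4$. Let $T=I+s\delta V$, with $V$ uniform on $\mathcal V$ and $s$ an independent uniform sign. Let $\nu_j=\cN(0,T^2\oplus I_{d_j-d})$ for $j=1,2$. Both Fr\'echet means are standard Gaussian, and the model holds with $E=0$ and an operator of norm $1$.

Given $s_i$, only the $2N$ vectors of pair $i$ carry information on $V_i$. The divergence of $\cN(0,T^2)$ from $\cN(0,I)$ is at most $C\delta^2d$. So the mutual information is at most $Cc_2^2d^2\le\frac14\log|\mathcal V|$ for small $c_2$. By Fano's inequality, every guess of $V_i$ is wrong with probability at least $1/4$.

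For two candidates $T,T'$ and any factors $F,F'$ of $T^2,T'^2$,
\[
\tfrac52\|F-F'\|\ge\|T^2-T'^2\|\ge\tfrac32\|T-T'\|\ge c\delta\sqrt d.
\]
By (F1), the candidate targets are $c\delta\sqrt d$-separated. Hence $\mathfrak M\ge cd^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(a) Let $\mathcal U$ consist of the spans of $\one$ and $K$ vectors of the form $(u_k^\top X_iv_k)_i$. Both $\hat\Theta$ and $\Theta$ have coordinates in members of $\mathcal U$. A sum of two members consists of vectors
\[
\Big(c_0+\sum_{k\le2K}u_k^\top X_iv_k\Big)_i,
\]
which form the image of a quadratic map of $1+2K(2d_1+1)$ variables. Apply \eqref{eq:basic} with $Z_2$ in place of $\hat Z_2$ and with $\Theta'=\Theta$. Lemma \ref{lem:proj} then gives the upper bound.

For the lower bound, repeat the proof of Theorem \ref{thm:known} with $B\in\R^{d_1\times(d_1+1)}$ supported on its first $K$ rows. The resulting maps have the form \eqref{eq:rank} with $C_k=(e_1,0)$. These rows contain $K(d_1+1)-K(K-1)/2\ge Kd_1/2$ distinct entries of $X$. So the design matrix has rank at least $\min\{Kd_1/2,n\}$.

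(b) Define $\mathcal U$ as in (a), with $\hat X_i$ in place of $X_i$. Put $\hat T_i=S(\hat\Sigma_{1\oplus},\Sigma_{1i})$, and let
\[
X_i'=(m_{1i}-\hat T_im_{1\oplus},\;\hat T_i-I),\qquad\Theta_i'=\iota_2(\Gamma_0X_i')=\Phi(m_{1i},\hat T_iA_1).
\]
Let $\Delta=\hat m_{1\oplus}-m_{1\oplus}$. For $v=(v_0,\bar v)\in\R\times\R^{d_1}$, we have $X_i'v=\hat X_iv'+v_0\Delta$ with $v'=(v_0,\bar v+v_0\Delta)$. By \eqref{eq:rank}, $\Theta'$ therefore has coordinates in some $U'\in\mathcal U$.

The arrays $\hat X$ and $\hat Y$ are centered and the $C_k$ are free, so $P_{U'}\hat Z_2$ is an admissible fit. Hence \eqref{eq:erm} holds. By \eqref{eq:ref} and \eqref{eq:smooth}, $\|\Theta'-\Theta\|_n\le C_\kappa L\gamma_1$. Combining \eqref{eq:basic} with Lemma \ref{lem:proj}, \eqref{eq:gamma} and \eqref{eq:Z} gives
\[
\EE\cR_n^2\le C_\kappa(Kd_1+\sigma_2^2+L^2d_1)/n.
\]

It remains to bound $\sigma_2^2$. Let $\bar T=\EE[T_{21}\mid X_1]\in\cK$. The matrix $\bar T-I$ is the symmetric block of $\Gamma_0X_1$, so it has rank at most $2K$. Also $\|T_{21}-\bar T\|^2\le\kappa\|E_1\|_{\nu_{2\oplus}}^2$, and (A1$'$) gives $\EE\|E_1\|_{\nu_{2\oplus}}^2\le3$. Thus $\sigma_2^2\le2K\kappa^2+3\kappa$.
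\end{proof}

\end{document}
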